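\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\NG}{\mathrm{NG}}
\newcommand{\Dev}{\mathrm{Dev}}
\newcommand{\Hel}{\mathrm{Hel}^2}
\newcommand{\piout}{\pi_{\mathrm{out}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\renewcommand{\phi}{\varphi}

\title{Multi-agent imitation learning in linear Markov games:\\ the minimax number of episodes}
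\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much interaction is needed to imitate a Nash equilibrium of a linear Markov game. For two players, feature dimension $d$ and horizon $H$, \citet{viano2026a} learn an $\eps$-approximate equilibrium from $\tO(d^4H^6/\eps^2)$ episodes. Under the same assumptions, we give a computationally efficient algorithm for $N$ players that uses
\[
\tO\Big(\frac{NdH^3}{\eps^2}+\frac{N^3d^{7/2}H^3}{\eps}\Big)
\]
episodes, exploration included. We also prove that $\Omega(NdH^3/\eps^2)$ episodes are necessary. For small $\eps$, this determines the minimax rate in $N$, $d$, $H$ and $\eps$ simultaneously, up to logarithms. For stationary experts the rate is $NdH^2/\eps^2$. The expert may be any limit of softmax-linear policies, with no condition on its parameter norm or action gaps.
\end{abstract}

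\section{Introduction}

In multi-agent imitation learning (MAIL), a learner observes the actions of experts who play a Nash equilibrium. It never observes rewards, and it must return a profile that no player can exploit. \citet{tang2024} showed that this is harder than matching the experts' value, because a deviating player can lead the game to states that the experts never visit. Learning from a fixed dataset therefore depends on a concentrability coefficient, which interactive access to the experts removes \citep{freihaut2025a,freihaut2025b}.

\citet{viano2026a} extended interactive MAIL to linear Markov games. Their algorithm runs reward-free exploration and then behavioral cloning (BC). It needs $\tO(d^4H^6B^4/\eps^2)$ episodes for two players, where $B$ bounds the norm of the transition parameters, and a further factor $N^5$ for $N$ players. To our knowledge this is the best available guarantee in their setting. Its dependence on $\eps$ is optimal \citep{freihaut2025b}, but the right dependence on the other parameters was unknown.

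The analysis of exploration followed by BC pays for the dimension at least twice. Estimating the policy costs one factor $d$. Transferring the error from the data distribution to the distribution of a deviation costs another. We show that the second cost can be moved entirely into a term of order $1/\eps$.

Our contributions are the following (see Table~\ref{tab}).
\textbf{(1)} We give an algorithm whose number of episodes has leading term $\tO(NdH^3/\eps^2)$. The full bound is polynomially smaller than that of \citet{viano2026a} for every $\eps\le H$, and it is only logarithmic in $B$.
\textbf{(2)} We prove a lower bound that matches the leading term, including its dependence on the number of players.
\textbf{(3)} For stationary experts we show that the rate is $NdH^2/\eps^2$. The same upper bound applies to discounted games, where it lowers the exponent of the effective horizon in the leading term of the query bound from $7.5$ to $3$.

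\begin{table}[t]
\centering
\caption{Episodes needed for an $\eps$-approximate Nash equilibrium, up to logarithmic factors. Each episode contains $O(H)$ queries to the expert profile.}
\label{tab}
\smallskip
\begin{tabular}{ll}
\toprule
Result & Episodes\\
\midrule
\citet{viano2026a} & $N^5d^4H^6B^4/\eps^2$\\
Theorem~\ref{thm:main} & $NdH^3/\eps^2+N^3d^{7/2}H^3/\eps$\\
Theorem~\ref{thm:lower} (lower bound) & $NdH^3/\eps^2$\\
\midrule
Theorem~\ref{thm:main}, stationary expert & $NdH^2/\eps^2+N^3d^{7/2}H^4/\eps$\\
Theorem~\ref{thm:lower} (lower bound), stationary game and expert & $NdH^2/\eps^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\paragraph{Markov games.}
A game has $N\ge2$ players, a horizon $H$ and a finite state space $\X$ of arbitrary size. The action sets $\A^n$ have at most $A$ elements, where $A\ge2$. The initial distribution is $\nu_1$, the transition kernels are $P_h(x'\mid x,a^1,\dots,a^N)$, and the rewards are $r^n_h(x,a^1,\dots,a^N)\in[-1,1]$. A policy of player $n$ is a sequence of maps $\pi^n_h:\X\to\Delta_{\A^n}$. Players randomize independently, and $-n$ denotes all players other than $n$.

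\paragraph{Nash equilibria.}
Let $V_n^\pi$ be the expected total reward of player $n$ under the profile $\pi$, starting from $\nu_1$. The Nash gap is
\[
\NG(\pi)=\max_{n}\max_{\tilde\pi^n}\big(V_n^{\tilde\pi^n,\pi^{-n}}-V_n^{\pi}\big).
\]
A profile is an $\eps$-approximate Nash equilibrium if $\NG(\pi)\le\eps$. We denote the expert profile by $\pi_E$.

\paragraph{Notation.}
We write $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$ and $\norm{v}_S^2=v^\top Sv$. The mean of $f$ under a distribution $\rho$ is $\rho(f)$. The squared Hellinger distance is $\Hel(p,q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2$. For two policies it is a function of the state. The symbol $\lesssim$ hides absolute constants.

\subsection{Linear Markov games}

We use the two assumptions of \citet{viano2026a}. The first asks for linearity only when the other players follow the expert.

\begin{assumption}[Linear dynamics]\label{ass:lin}
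There are known features $\phi_n:\X\times\A^n\to\R^d$ with $\norm{\phi_n}\le1$, and unknown maps $M_{n,h}:\X\to\R^d$, such that
\[
\sum_{a^{-n}}\pi^{-n}_{E,h}(a^{-n}\mid x)\,P_h(x'\mid x,a,a^{-n})=\phi_n(x,a)^\top M_{n,h}(x').
\]
For a known $B\ge1$, we have $\norm{\sum_{x'}M_{n,h}(x')f(x')}\le B$ for all $f:\X\to[0,1]$.
\end{assumption}

This is the form in which the bound $B$ enters their proofs. We allow $P_h$ and $M_{n,h}$ to depend on the stage, and we do not need the rewards to be linear.

\begin{assumption}[Expert realizability]\label{ass:real}
Each $\pi^n_{E,h}$ is a pointwise limit of softmax-linear policies $\pi_\theta(a\mid x)\propto\exp\ip{\theta,\phi_n(x,a)}$ with $\theta\in\R^d$.
\end{assumption}

To treat stationary and non-stationary experts together, we split $[H]$ into $G$ known \emph{blocks} of equal size on which the expert does not change. The choice $G=H$ is always valid, and $G=1$ describes a stationary expert. We write $\pi^n_{E,g}$ for the expert policy on block $g$.

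\subsection{Imitation learning in Markov games}

We work in the interactive setting. The learner runs episodes from $\nu_1$ and chooses the joint actions. At a visited state $x$ of stage $h$ it may \emph{query} the expert, which returns a fresh joint action drawn from $\pi_{E,h}(\cdot\mid x)$. Rewards are never observed.

We allow two queries per visited state. Our algorithm uses one to move and one as a label, as does the $N$-player algorithm of \citet{viano2026a}. Thus $K$ episodes contain at most $2KH$ queries.

\section{Main result for the interactive setting}\label{sec:main}

\subsection{The algorithm: COVER-CLONE-COMPARE}

The algorithm has three phases.
\begin{itemize}
\item \textbf{Cover.} It finds a mixture of policies that covers every unilateral deviation up to a polynomial factor.
\item \textbf{Clone.} It runs BC on this mixture to obtain a rough pilot policy.
\item \textbf{Compare.} It explores again, and learns to distinguish the expert's actions from the pilot's. The resulting classifier is used to correct the pilot.
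\end{itemize}
Only the last phase uses order $\eps^{-2}$ episodes. We state the guarantee before giving the details.

\begin{theorem}[Main result: upper bound]\label{thm:main}
Let Assumptions~\ref{ass:lin} and~\ref{ass:real} hold. Let $\eps\in(0,H]$, $\delta\in(0,1/8)$ and $\iota_0=\log(NdHB/(\eps\delta))$. Algorithm~\ref{alg:main} uses
\[
\mathcal O\Big(\frac{NdGH^2}{\eps^2}\,(\iota_0+\log H)^2+\frac{N^3d^{7/2}H^4}{G\,\eps}\,(\iota_0+\log H)^3\log A\Big)
\]
episodes. With probability at least $1-8\delta$, its output satisfies $\NG(\piout)\le\NG(\pi_E)+\eps$ simultaneously for all rewards with values in $[-1,1]$. In particular, if $\pi_E$ is a Nash equilibrium, then $\piout$ is an $\eps$-approximate Nash equilibrium.
\end{theorem}

\begin{tcolorbox}[colback=blue!7!white,colframe=blue!70!black]
\textbf{Take away.} For $G=H$ the leading term is $\tO(NdH^3/\eps^2)$ episodes, or $\tO(NdH^4/\eps^2)$ queries. This is $H^2/\eps^2$ episodes for each of the $NdH$ parameters of the expert. Apart from logarithms, unknown dynamics and unknown deviations affect only the $1/\eps$ term.
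\end{tcolorbox}

The algorithm solves $NG$ convex BC problems and $\tO(NG)$ smooth, strongly convex problems, all in $\R^d$. Its other steps take time polynomial in $N,d,H,A,1/\eps$ and $\log(B/\delta)$, with no dependence on $|\X|$. The output is a Markov profile that is constant on each block, but it need not be softmax-linear.

\paragraph{Extension to the infinite horizon setting.}
Consider a game with discount factor $\gamma$ and a stationary Nash expert satisfying both assumptions, and let $\eps\le1/(1-\gamma)$. Truncate the game at $H=\lceil(1-\gamma)^{-1}\log\frac{8}{\eps(1-\gamma)}\rceil$, with rewards $\gamma^{h-1}r^n$. This changes every value by at most $\eps/8$, and hence every Nash gap by at most $\eps/4$. Theorem~\ref{thm:main} with $G=1$ and accuracy $\eps/2$ then yields a stationary $\eps$-approximate equilibrium from
\[
\tO\Big(\frac{Nd}{(1-\gamma)^3\eps^2}+\frac{N^3d^{7/2}}{(1-\gamma)^5\eps}\Big)
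\]
queries and transitions. The query bound of \citet{viano2026a} is $\tO(N^5d^4B^4(1-\gamma)^{-7.5}\eps^{-2})$.

\paragraph{Parameters.}
Let $c_1,c_2,c_3$ be large absolute constants, fixed in this order, with $c_3\ge64$. Put
\[
D=Nd,\quad \alpha=\frac{\eps}{c_3H},\quad \iota=\log\frac{NdHB}{\alpha\delta},\quad
\lambda=\frac1{NB^2},\quad \beta^2=c_1D^2\iota^2,\quad \tau^2=\frac1{4\sqrt d}.
\]
Let $L$ be the least odd integer above $200\iota$. The sample sizes are
\[
K_0=\Big\lceil\frac{H^2D^3\iota^3}{\alpha}\Big\rceil,\quad
J=\Big\lceil\frac{H^3D^2\iota}{G\alpha}\Big\rceil,\quad
K_1=\big\lceil c_2Jd^{3/2}(\iota+\log A)\big\rceil,\quad
K_2=K_0+\Big\lceil\frac{GD\iota^2}{\alpha^2}\Big\rceil .
\]
In the lemmas below, hidden constants may depend on $c_1$ and $c_2$, but not on $c_3$.

\paragraph{The covering phase.}
We place all deviations in one Markov decision process (MDP). A \emph{control} $u=(n,a)$ makes player $n$ take action $a$, while the others take the actions returned by a query. Its feature is $\Phi(x,u)=e_n\otimes\phi_n(x,a)\in\R^D$, where $e_n$ is the $n$th basis vector of $\R^N$. We write $\mu$ for a Markov policy over controls. Every profile $(\pi^n,\pi_E^{-n})$ corresponds to such a $\mu$.

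The observation $Z_h$ consists of the state $X_h$ and possibly a \emph{mark}. A mark is drawn afresh from a law that depends only on $(h,X_h)$, and it has no effect on the transition. For a function $f$ of the observation, $\bar f(x)$ denotes its average over the mark. By Assumption~\ref{ass:lin}, for every $f\ge0$,
\begin{equation}\label{eq:lin}
P_hf(x,u):=\E[f(Z_{h+1})\mid X_h=x,U_h=u]=\Phi(x,u)^\top w_{h,f},\qquad \sqrt\lambda\,\norm{w_{h,f}}\le\norm{f}_\infty .
\end{equation}

Algorithm~\ref{alg:explore} explores this MDP. It is LSVI-UCB \citep{jin2020}, with each sample weighted by the inverse of its optimistic value as in \citet{wagenmaker2022a}. The covering phase runs it with zero rewards and no marks.

Let $\rho_h$ be the law of $X_h$ when one of the resulting policies $\mu^1,\dots,\mu^{K_0}$ is chosen uniformly at random. Let $\bar\rho_g$ be the average of $\rho_h$ over the stages of block $g$. One episode of this mixture provides one sample from $\bar\rho_g$ for every $g$, and one query at that state serves all players.

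\begin{algorithm}[t]
\caption{COVER-CLONE-COMPARE}\label{alg:main}
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:explore} for $K_0$ episodes with zero rewards and no marks, obtaining $(\bar\rho_g)_g$.
\STATE From $K_1$ new episodes, fit the pilots $q^n_g$ by BC.
\STATE For each $l\in[L]$, use $J$ new episodes to build the features $\bar v_i$ in \eqref{eq:white} for all $i=(n,g,l)$.
\STATE Run Algorithm~\ref{alg:explore} for $K_2$ episodes, with compared pairs as marks and with the rewards \eqref{eq:reward}.
\STATE Solve \eqref{eq:est} for every $i$, and return the profile $\piout$ in \eqref{eq:out}.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Weighted exploration for $K$ episodes with rewards $R^k_h\in[0,1]$}\label{alg:explore}
\begin{algorithmic}
\FOR{$k=1,\dots,K$}
\STATE $V^k_H=R^k_H$
\FOR{$h=H-1,\dots,1$}
\STATE $\Lambda^k_h=\lambda I+\sum_{j<k}\Phi^j_h(\Phi^j_h)^\top/s^j_h$ \quad and \quad $\hat w^k_h=(\Lambda^k_h)^{-1}\sum_{j<k}\Phi^j_h\,V^k_{h+1}(Z^j_{h+1})/s^j_h$
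\STATE $b^k_h(x,u)=\beta\norm{\Phi(x,u)}_{(\Lambda^k_h)^{-1}}+1/K$
\STATE $Q^k_h(x,u)=(\Phi(x,u)^\top\hat w^k_h)_++2b^k_h(x,u)$
\STATE $V^k_h(z)=R^k_h(z)+\big(1\wedge\max_uQ^k_h(x,u)\big)$, where $x$ is the state of $z$
\ENDFOR
\STATE Play the policy $\mu^k$ that is greedy for $Q^k$, and record $(Z^k_h,U^k_h)_h$
\STATE Set $\Phi^k_h=\Phi(X^k_h,U^k_h)$ and $s^k_h=Q^k_h(X^k_h,U^k_h)$ for $h<H$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The cloning phase.}
For each $(n,g)$, take $K_1$ independent states from $\bar\rho_g$, each labeled with an action of expert $n$. The pilot $q^n_g$ is any softmax-linear policy whose total log-likelihood is within $1$ of the supremum over $\theta\in\R^d$.

\paragraph{The comparison phase.}
Fix $(n,g)$ and a state $x$, and write $p=\pi^n_{E,g}(\cdot\mid x)$ and $q=q^n_g(\cdot\mid x)$. A \emph{comparison} draws one action from $p$ by a fresh query, draws one from $q$, and lists them in random order as $(a,a')$. Its \emph{label} is $Y=1$ if the expert's draw comes first, and $Y=-1$ otherwise. The law of the pair and the conditional mean of the label are
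\[
m_x(a,a')=\frac{p_aq_{a'}+p_{a'}q_a}{2},\qquad
t(x,a,a')=\frac{p_aq_{a'}-p_{a'}q_a}{p_aq_{a'}+p_{a'}q_a},
\]
with $t=0$ where $m_x=0$. The feature of the comparison is $v=\phi_n(x,a)-\phi_n(x,a')$. Let $\mathsf M^n_g$ be the law of $(x,a,a')$ when $x\sim\bar\rho_g$ and $(a,a')\sim m_x$.

We first rescale these features, which removes all dependence on the expert's parameter norm. For each \emph{copy} $i=(n,g,l)$ with $l\in[L]$, draw $J$ triples from $\mathsf M^n_g$, with features $v_1,\dots,v_J$. Define
\begin{equation}\label{eq:white}
\Gamma_i=\sum_{j}v_jv_j^\top,\qquad
\cE_i=\Big\{\sum_jc_jv_j:\norm{c}_2\le1\Big\},\qquad
\bar v_i=\one\{v\in\cE_i\}\,(\Gamma_i^{1/2})^{\dagger}v .
\end{equation}
Here $\dagger$ is the pseudoinverse. The set $\cE_i$ is the image of the unit ball under $\Gamma_i^{1/2}$. Hence $\norm{\bar v_i}\le1$, and $v=\Gamma_i^{1/2}\bar v_i$ whenever $v\in\cE_i$.

We then run Algorithm~\ref{alg:explore} again. At every visited state we make one comparison for each player, using a query separate from the one that drives the transition. The mark consists of the $N$ pairs. \emph{The labels are stored, but Algorithm~\ref{alg:explore} does not see them.} For $i=(n,g,l)$ and $h\in g$, put
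\begin{equation}\label{eq:reward}
\Sigma^k_i=I+\sum_{j<k}\sum_{h'\in g}\bar v_i(Z^j_{h'})\bar v_i(Z^j_{h'})^\top,\qquad
R^k_h(z)=1\wedge\frac1\alpha\sum_{n,l}\norm{\bar v_{(n,g,l)}(z)}^2_{(\Sigma^k_{(n,g,l)})^{-1}} .
\end{equation}

Finally, let $\psi$ be the continuous function that equals $\tanh$ on $[-\tau,\tau]$ and has slope $1$ elsewhere. Let $\hat w_i$ solve
\begin{equation}\label{eq:est}
w+\sum\bar v_i\,\psi(\ip{w,\bar v_i})=\sum Y\bar v_i ,
\end{equation}
where both sums range over the comparisons of player $n$ in block $g$ during this run. This is the first-order condition of a smooth, strongly convex function, so the solution exists and is unique.

Let $\hat t_i(x,a,a')$ be $\tanh\ip{\hat w_i,\bar v_i}$ clipped to $[-\frac12,\frac12]$, and let $\hat t=\hat t^n_g$ be the pointwise median over the $L$ copies. For $h\in g$ the output is
\begin{equation}\label{eq:out}
\pi^n_{\mathrm{out},h}(a\mid x)=q_a\Big(1+2\sum_{a'}q_{a'}\,\hat t(x,a,a')\Big).
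\end{equation}
This is a probability distribution, because $|\hat t|\le\frac12$ and $\hat t$ is antisymmetric in $(a,a')$.

\subsection{Analysis sketch}

For a sequence $f=(f_h)$ of nonnegative functions on $\X$, define
\[
\Dev(f)=\max_\mu\E^\mu\Big[1\wedge\sum_{h=1}^Hf_h(X_h)\Big].
\]
This functional is monotone and subadditive. It satisfies $\Dev(f)=\Dev(1\wedge f)$, and $\Dev(cf)\le c\,\Dev(f)$ for $c\ge1$. Let $\Psi(s)=1\wedge(s^2/\alpha)$. For $h\in g$, the errors of the pilot and of the classifier are
\[
f^{\mathrm{bc}}_h(x)=\sum_n\Hel(\pi^n_{E,g},q^n_g)(x),\qquad
f^{\mathrm{cmp}}_h(x)=\sum_n\E_{(a,a')\sim m_x}\Psi(\hat t-t),
\]
where $m_x$, $t$ and $\hat t$ in the $n$th term are those of $(n,g)$. The first lemma bounds the Nash gap by these two errors.

\begin{lemma}\label{lem:gap}
For all rewards with values in $[-1,1]$,
\[
\NG(\piout)-\NG(\pi_E)\lesssim H\big(\alpha+\Dev(f^{\mathrm{bc}})+\Dev(f^{\mathrm{cmp}})\big).
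\]
\end{lemma}

The \emph{squared} Hellinger error of the pilot enters this bound linearly, whereas a bound for plain BC contains its square root. The pilot can therefore afford a polynomial coverage factor with only order $1/\eps$ samples. The next two lemmas show that a cover can also be found at that cost.

\begin{lemma}\label{lem:explore}
In each of the two calls to Algorithm~\ref{alg:explore}, conditionally on the earlier steps, with probability at least $1-2\delta$,
\[
\max_\mu\E^\mu\Big[1\wedge\Big(\sum_{h\le H}\bar R^K_h(X_h)+\sum_{h<H}b^K_h(X_h,U_h)\Big)\Big]
\lesssim\frac1K\Big(\sum_{k,h}R^k_h(Z^k_h)+H^2\beta^2D\iota\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:cover}
With probability at least $1-3\delta$, simultaneously for all $f\ge0$,
\[
\Dev(f)\lesssim\alpha+H^2D\iota\max_h\rho_h(f_h).
\]
In particular, suppose that $f_h=f_g$ for all $h\in g$, and that $\bar\rho_g(f_g)\lesssim D/J$ for all $g$. Then $\Dev(f)\lesssim\alpha$.
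\end{lemma}

After cloning, most comparisons follow a logistic model with a small parameter. Call a copy $i=(n,g,l)$ \emph{good} if both of the following hold:
\begin{itemize}
\item[(a)] $\mathsf M^n_g(v\notin\cE_i)\le20d/J$.
\item[(b)] There is $w_i^\star$ with $\norm{w_i^\star}\le\tau$ such that $t(x,a,a')=\tanh\ip{w^\star_i,\bar v_i}$ for all triples with $m_x(a,a')>0$ and $v\in\cE_i$.
\end{itemize}

\begin{lemma}\label{lem:local}
With probability at least $1-2\delta$, the following holds for every $(n,g)$. We have $\bar\rho_g(\Hel(\pi^n_{E,g},q^n_g))\le\tau^2/(80J)$, and at least $3L/4$ of the copies $(n,g,l)$ are good.
\end{lemma}

Since exploration never reads the labels, \eqref{eq:est} is a regression with a fixed design. At a single test point, its confidence width has no factor $\sqrt d$. The test points at which this width fails form a set of tiny mass under the cover. By Lemma~\ref{lem:cover}, no deviation can reach that set often, and the coverage factor appears only inside a logarithm.

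\begin{lemma}\label{lem:compare}
Conditionally on any outcome of the first three steps for which the conclusions of Lemmas~\ref{lem:cover} and~\ref{lem:local} hold, we have $\Dev(f^{\mathrm{cmp}})\lesssim\alpha$ with probability at least $1-3\delta$.
\end{lemma}

These lemmas and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:upper}.

\section{Lower bound}\label{sec:lower}

Call an expert query or an observed transition a \emph{sample}. Our lower bound holds even when the learner freely chooses the stage and state of every sample, and the joint action of every transition.

\begin{theorem}[Main result: lower bound]\label{thm:lower}
Let $N\ge2$, $d\ge5$, $H\ge2$, $G\in\{1,H\}$ and $\eps\le H/2000$. There is a family of games with Nash experts, common features and two actions per player, satisfying Assumptions~\ref{ass:lin} and~\ref{ass:real} with $B=\sqrt d$, that has the following property. If a learner uses at most $T$ samples and returns an $\eps$-approximate Nash equilibrium with probability at least $0.9$ in every game of the family, then
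\[
T\gtrsim NdGH^3/\eps^2 .
\]
The rewards are linear in the features, and the games are zero-sum when $N=2$. When $G=1$, the games and their experts are stationary.
\end{theorem}

An episode contains at most $3H$ samples, so $\Omega(NdGH^2/\eps^2)$ episodes are necessary. Theorem~\ref{thm:main} is therefore optimal up to logarithms when $\eps\lesssim N^{-2}d^{-5/2}(G/H)^2$. For $G=H$ this range does not depend on the horizon.

In the construction, one player in each state takes a rare action, with probability of order $1/H$. Player~1 bets on whether the imitated probability is too high or too low, and the stakes are of order $H$. The learner must then estimate order $NdG$ probabilities to relative accuracy $\eps/H$. The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}

For small $\eps$, imitating an equilibrium of a linear Markov game takes $\widetilde\Theta(NdH^3/\eps^2)$ episodes, and $\widetilde\Theta(NdH^2/\eps^2)$ episodes when the expert is stationary.

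Two questions remain. First, we do not claim that the $1/\eps$ term is optimal, so the rate for larger $\eps$ is open. Second, our hard games for $G=H$ have stage-dependent transitions. For a stationary game with a non-stationary expert, our results place the leading term between $NdH^2/\eps^2$ and $NdH^3/\eps^2$.

\appendix
\section*{Contents of Appendix}
Appendix~\ref{app:related} discusses related work and the origin of our tools. Appendices~\ref{app:upper} and~\ref{app:lower} prove the upper and lower bounds. Appendix~\ref{app:tech} proves four technical lemmas used for the upper bound.

\section{Related Works}\label{app:related}

\paragraph{Theoretical multi-agent imitation learning.}
\citet{tang2024} separated value matching from exploitability, and \citet{bergerault2026} gave further barriers for offline learning. \citet{freihaut2025a} obtained an interactive tabular algorithm with rate $\eps^{-8}$. \citet{freihaut2025b} reached the optimal rate $\eps^{-2}$ by combining reward-free exploration with BC. Their lower bound perturbs matching pennies, and ours builds on that idea.

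The closest work is \citet{viano2026a}. We take from it the setting, the MDPs induced by the experts, and the change of measure through the features of the preceding stage. The main difference is that we apply the change of measure only to second-order errors and rare events.

\paragraph{Reward-free reinforcement learning.}
Exploration with elliptical bonuses as rewards goes back to \citet{wang2020}. Weighting by optimistic values, and comparing these values across episodes, follows the first-order analysis of \citet{wagenmaker2022a}. They use Catoni's estimator. We keep least squares by making each weight dominate the bonus, a device of \citet{zhou2022}. In Lemma~\ref{lem:cover} these weights act like $\ell_1$ Lewis weights \citep{cohen2015}.

\citet{wagenmaker2022b} used first-order regret to collect covering data. They also showed that learning a near-optimal policy from rewards can require $\Omega(d^2/\eps^2)$ episodes in a linear MDP with a large action set. By contrast, our leading term is linear in $d$ and does not involve $A$. Experimental design through regret minimization in MDPs appears in \citet{wagenmaker2022c}.

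\paragraph{Estimation of log-linear models.}
Our comparisons are the ranking form of noise-contrastive estimation \citep{gutmann2010,ma2018}, with the pilot as the noise distribution. Fixed-design logistic confidence bounds without a factor $\sqrt d$ are due to \citet{li2017} and \citet{jun2021}, and Lemma~\ref{lem:glm} is an elementary variant of them. The leave-one-out argument with leverage scores is classical; see \citet{forster2002}.

Lemma~\ref{lem:mle} combines the usual likelihood argument \citep[see, e.g.,][]{agarwal2020} with symmetrization. Hellinger rates without norm bounds were obtained for other estimators by \citet{baraud2024}. We claim no novelty for the lemmas of Appendix~\ref{app:tech}.

\paragraph{Single-agent imitation learning.}
\citet{foster2024} sharpened the horizon dependence of BC by comparing whole trajectory distributions, and Lemma~\ref{lem:gap} does the same. \citet{viano2026b} showed that interaction allows value realizability to replace policy realizability. Neither work has to account for deviations by other players.

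\section{Proofs for Section~\ref{sec:main}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:gap}}

\paragraph{One decision.}
Fix a player, a stage and a state. Let $p$, $q$ and $\hat p$ be the expert, pilot and output distributions, and write $m=m_x$. Put $e=\Hel(p,q)+\E_m\Psi(\hat t-t)$. We construct functions $\chi$ and $\varrho$ of the action such that
\begin{equation}\label{eq:decomp}
\hat p=p\,(1+\chi)+\varrho,\qquad |\chi|\le\tfrac12,\qquad \E_p\chi^2\le16\alpha e,\qquad |\E_p\chi|\le\norm{\varrho}_1\lesssim e .
\end{equation}

Since $2\sum_{a'}m(a,a')t(a,a')=p_a-q_a$, definition \eqref{eq:out} gives
\begin{equation}\label{eq:diff}
\hat p_a-p_a=2\sum_{a'}\Big[q_aq_{a'}(\hat t-t)+(q_aq_{a'}-m)\,t\Big],
\end{equation}
where $\hat t$, $t$ and $m$ are evaluated at $(a,a')$. Let $S=\{a:q_a/2\le p_a\le2q_a\}$ and $u_a=p_a/q_a-1$. A termwise comparison with $(\sqrt{p_a}-\sqrt{q_a})^2$ shows that
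\[
\sum_{a\notin S}(p_a+q_a)\le18\,\Hel(p,q),\qquad \sum_{a\in S}q_au_a^2\le6\,\Hel(p,q).
\]
On $S\times S$ we have
\[
m=q_aq_{a'}\Big(1+\frac{u_a+u_{a'}}2\Big)\ge\frac{q_aq_{a'}}2,\qquad
|t|=\frac{|u_a-u_{a'}|}{2+u_a+u_{a'}}\le|u_a-u_{a'}| .
\]

We assign three groups of terms in \eqref{eq:diff} to $\varrho$.
\begin{itemize}
\item All terms with $(a,a')\notin S\times S$. These pairs have mass $O(\Hel(p,q))$ under both $m$ and $q\otimes q$.
\item The terms $(q_aq_{a'}-m)t$ on $S\times S$. Each is at most $q_aq_{a'}(u_a^2+u_{a'}^2)/2$ in absolute value, so their total is $O(\Hel(p,q))$.
\item The terms $q_aq_{a'}(\hat t-t)$ on $S\times S$ with $(\hat t-t)^2>\alpha$. Each is at most $3m\Psi(\hat t-t)$ in absolute value.
\end{itemize}
Thus $\norm\varrho_1\lesssim e$. What remains is $p_a\chi_a$, where $\chi_a=0$ outside $S$ and
\[
\chi_a=\frac{2q_a}{p_a}\sum_{a'\in S}q_{a'}(\hat t-t)\,\one\{(\hat t-t)^2\le\alpha\}\qquad(a\in S).
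\]
We have $|\chi|\le4\sqrt\alpha\le\frac12$, because $\alpha\le1/64$. By Cauchy--Schwarz,
\[
\E_p\chi^2\le8\alpha\sum_{S\times S}q_aq_{a'}\Psi(\hat t-t)\le16\alpha e .
\]
Finally $\E_p\chi=-\sum_a\varrho_a$, because $p$ and $\hat p$ both sum to one. This proves \eqref{eq:decomp}.

\paragraph{One trajectory.}
Let $\mathbb P$ be the law of the states and joint actions under $(\pi^n,\pi_E^{-n})$, and let $\hat{\mathbb P}$ be their law under $(\pi^n,\piout^{-n})$. The argument applies equally to the pair of profiles $\pi_E$ and $\piout$. Let $j=(h,n')$ range over the decisions at which the expert is replaced. Then
\[
\mathrm{TV}(\mathbb P,\hat{\mathbb P}):=\tfrac12\norm{\mathbb P-\hat{\mathbb P}}_1=\E_{\mathbb P}\Big(1-\prod_j\frac{\hat p_j}{p_j}\Big)_+,
\]
where all quantities are evaluated at the realized states and actions.

Let $\zeta_j=1\wedge(2|\varrho_j|/p_j)$. By \eqref{eq:decomp} and $\hat p_j\ge0$,
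\[
\hat p_j/p_j\ge(1+\chi_j)(1-\zeta_j)\ge\exp(\chi_j-\chi_j^2)\,(1-\zeta_j).
\]
For $y,y'\ge0$ we have $(1-yy')_+\le(1-y)_++(1-y')_+$. The integrand is therefore at most
\begin{equation}\label{eq:integrand}
1\wedge\Big(\Big|\sum_j\chi_j\Big|+\sum_j\chi_j^2+\sum_j\zeta_j\Big).
\end{equation}

Let $f=f^{\mathrm{bc}}+f^{\mathrm{cmp}}$ and $I_h=\one\{\sum_{h'\le h}f_{h'}(X_{h'})\le1\}$. Then
\[
\mathbb P(I_H=0)\le\Dev(f),\qquad \E_{\mathbb P}\sum_hI_hf_h(X_h)\le\Dev(f).
\]
On the event $I_H=1$ we may multiply every term of stage $h$ in \eqref{eq:integrand} by $I_h$. The indicator $I_h$ is determined before the actions of stage $h$ are drawn. By \eqref{eq:decomp}, the three sums $\sum_jI_h\chi_j^2$, $\sum_jI_h\zeta_j$ and $\sum_jI_h|\E_{p_j}\chi_j|$ have expectation $O(\Dev(f))$.

The variables $I_h(\chi_j-\E_{p_j}\chi_j)$ are martingale differences, since players randomize independently. Their sum has second moment at most $16\alpha\Dev(f)$. Hence
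\[
\mathrm{TV}(\mathbb P,\hat{\mathbb P})\lesssim\Dev(f)+\sqrt{\alpha\Dev(f)}\lesssim\alpha+\Dev(f).
\]

\paragraph{The Nash gap.}
For any $n$ and $\pi^n$,
\[
V_n^{\pi^n,\piout^{-n}}-V_n^{\piout}\le
\big(V_n^{\pi^n,\piout^{-n}}-V_n^{\pi^n,\pi_E^{-n}}\big)+\NG(\pi_E)+\big(V_n^{\pi_E}-V_n^{\piout}\big).
\]
Total rewards lie in $[-H,H]$, so each bracket is at most $2H$ times one of the distances just bounded. Subadditivity of $\Dev$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:explore}}

In both calls, $R^k_h$ is determined by the first $k-1$ episodes and is pointwise nonincreasing in $k$. Also $K\ge2$ and $\log K\lesssim\iota$.

\paragraph{Step 1: a concentration event.}
Since $s^j_h\ge2/K$ and $V^k_h\in[0,2]$, we have $\lambda I\preceq\Lambda^k_h\preceq K^2I$ and $\norm{\hat w^k_h}\le K^2/\lambda$. The function $V^k_h$ is specified by $\hat w^k_h$, by the matrix $\beta^2(\Lambda^k_h)^{-1}$, and by at most $NL$ matrices $(\Sigma^k_i)^{-1}\preceq I$. These are $O(D^2\iota)$ bounded real parameters. Changing the vector and each matrix by at most $\epsilon\le1$ in norm changes the function by at most $\epsilon+2\sqrt\epsilon+NL\epsilon/\alpha$.

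It follows that all possible $V^k_h$ have a fixed $1/K$-cover $\mathcal F$ in supremum norm, with values in $[0,2]$ and $\log|\mathcal F|\lesssim D^2\iota(\iota+\log\beta)$. Let $\mathcal Y$ be a minimal $K^{-2}$-net of the ball of radius $\beta/\sqrt\lambda$ in $\R^D$. For large $c_1$,
\begin{equation}\label{eq:beta}
\beta\ge112,\qquad \log(H|\mathcal F||\mathcal Y|/\delta)+2\le\beta^2/196 .
\end{equation}

Fix $h<H$, $f\in\mathcal F$ and $y\in\mathcal Y$. Define
\begin{gather*}
\eta_j(f)=f(Z^j_{h+1})-P_hf(X^j_h,U^j_h),\qquad a_j=y^\top\Phi^j_h/s^j_h,\\
I_j=\one\{|a_j|\le\tfrac12\text{ and }P_hf(X^j_h,U^j_h)\le3s^j_h\}.
\end{gather*}
Both $a_j$ and $I_j$ are determined before $Z^j_{h+1}$ is drawn. If $I_j=1$, then $|a_j\eta_j(f)|\le1$, and the conditional variance of $\eta_j(f)$ is at most $2P_hf\le6s^j_h$.

Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp\sum_{j<k}(I_ja_j\eta_j(f)-6a_j^2s^j_h)$ is a supermartingale. Apply Ville's inequality and a union bound. With probability at least $1-\delta$, for all $k,h,f,y$,
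\begin{equation}\label{eq:conc}
\sum_{j<k}I_ja_j\eta_j(f)\le6\norm y^2_{\Lambda^k_h}+\log(H|\mathcal F||\mathcal Y|/\delta).
\end{equation}
We work on this event.

\paragraph{Step 2: optimism.}
We claim that, for all $k$ and $h<H$, pointwise,
\begin{equation}\label{eq:opt}
P_hV^k_{h+1}+b^k_h\le Q^k_h\le P_hV^k_{h+1}+3b^k_h .
\end{equation}
Define $W^k_H=R^k_H$ and $W^k_h=R^k_h+\big(1\wedge\max_u(b^k_h+P_hW^k_{h+1})\big)$. These functions are nonincreasing in $k$. If \eqref{eq:opt} holds in episode $k$ at all stages after $h$, backward induction gives $W^k_{h+1}\le V^k_{h+1}\le3W^k_{h+1}$.

We prove \eqref{eq:opt} by induction, with $k$ increasing and $h$ decreasing. Write $V=V^k_{h+1}$ and $\Lambda=\Lambda^k_h$. For $j<k$, the induction hypothesis gives
\[
V\le3W^k_{h+1}\le3W^j_{h+1}\le3V^j_{h+1},\qquad\text{so}\qquad P_hV(X^j_h,U^j_h)\le3(s^j_h-1/K).
\]
Choose $f\in\mathcal F$ within $1/K$ of $V$. Then $P_hf(X^j_h,U^j_h)\le3s^j_h$ for all $j<k$.

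Let $\xi=\sum_{j<k}\Phi^j_h\eta_j(V)/s^j_h$, so that $\norm\xi\le K^2$. Choose $y^\star$ with $\norm{y^\star}_\Lambda=\beta/16$ and $\ip{y^\star,\xi}=\frac\beta{16}\norm\xi_{\Lambda^{-1}}$. Choose $y\in\mathcal Y$ within $K^{-2}$ of $y^\star$. Then $\norm y_\Lambda\le\beta/16+1\le\beta/14$. Since $\Lambda\succeq\Lambda^j_h$, the definition of $Q^j_h$ gives
\begin{equation}\label{eq:lewis}
s^j_h\ge2\beta\norm{\Phi^j_h}_{\Lambda^{-1}} .
\end{equation}
Hence $|a_j|\le1/28$, and $I_j=1$ for every $j<k$.

Replacing $y^\star$ by $y$ changes $\ip{y^\star,\xi}$ by at most $1$. Replacing $V$ by $f$ then changes it by at most $1$ more. By \eqref{eq:beta} and \eqref{eq:conc},
\[
\frac\beta{16}\norm\xi_{\Lambda^{-1}}\le\frac{6\beta^2}{196}+\frac{\beta^2}{196},\qquad\text{that is,}\qquad\norm\xi_{\Lambda^{-1}}\le\frac{4\beta}7 .
\]
Now $\hat w^k_h-w_{h,V}=\Lambda^{-1}(\xi-\lambda w_{h,V})$. By \eqref{eq:lin}, its $\Lambda$-norm is at most $4\beta/7+2\le\beta$. Since $P_hV\ge0$, we get $|(\Phi^\top\hat w^k_h)_+-P_hV|\le b^k_h$. This proves \eqref{eq:opt}.

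\paragraph{Step 3: the sum of the optimistic values.}
Let $\E_k$ denote expectation over episode $k$ given the earlier episodes, and let $\mathsf v_k=\E_kV^k_1(Z^k_1)$. Along this episode, abbreviate
\[
s_h=s^k_h,\qquad b_h=b^k_h(X^k_h,U^k_h),\qquad \ell_h=\norm{\Phi^k_h}^2_{(\Lambda^k_h)^{-1}}/s_h .
\]
For $h<H$ we have $V^k_h(Z^k_h)=R^k_h(Z^k_h)+(1\wedge s_h)$. The upper bound in \eqref{eq:opt} gives $1\wedge s_h\le P_hV^k_{h+1}+3(1\wedge b_h)$. Telescoping,
\begin{equation}\label{eq:tele}
\mathsf v_k\le\E_k\Big[\sum_hR^k_h(Z^k_h)+3\sum_{h<H}(1\wedge b_h)\Big].
\end{equation}
By the lower bound in \eqref{eq:opt}, the conditional mean of $1\wedge s_{h+1}$ is at most $1\wedge P_hV^k_{h+1}\le1\wedge s_h$. Therefore $\E_k[1\wedge s_h]\le\mathsf v_k$ for all $h<H$.

Next, we have $b_h=1/K+\beta\sqrt{s_h\ell_h}$ and $s_h\le2+3b_h$. These imply
\begin{equation}\label{eq:bonus}
1\wedge b_h\le\frac1K+\frac{1\wedge s_h}{6H}+20H\beta^2(1\wedge\ell_h).
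\end{equation}
Indeed, \eqref{eq:bonus} is trivial if $\ell_h\ge1$, so let $\ell_h<1$. If $b_h\le1$, then $s_h\le5(1\wedge s_h)$, and the inequality of arithmetic and geometric means applies. If $b_h>1$, then $s_h\le5b_h$ and $\beta^2s_h\ell_h\ge b_h^2/4$, so $\beta^2\ell_h\ge1/20$.

Substituting \eqref{eq:bonus} into \eqref{eq:tele} gives $\mathsf v_k/2\le3H/K+\E_kF_k$, where
\[
F_k=\sum_hR^k_h(Z^k_h)+60H\beta^2\sum_{h<H}(1\wedge\ell_h)\in[0,61H^2\beta^2].
\]
By Lemma~\ref{lem:pot}, for each $h$ the sum of $1\wedge\ell_h$ over all episodes is at most $2D\log(K^2/\lambda)\lesssim D\iota$. By Lemma~\ref{lem:mult}, outside a further event of probability $\delta$,
\begin{equation}\label{eq:sumv}
\sum_k\mathsf v_k\lesssim\sum_{k,h}R^k_h(Z^k_h)+H^2\beta^2D\iota .
\end{equation}

\paragraph{Step 4: an arbitrary policy.}
Fix $\mu$. Set $b^K_H=0$ and $T_h=\sum_{h'\ge h}\big(\bar R^K_{h'}(X_{h'})+b^K_{h'}(X_{h'},U_{h'})\big)$. For $h<H$,
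\[
1\wedge T_h\le\bar R^K_h+\Big(1\wedge\big(b^K_h+(1\wedge T_{h+1})\big)\Big).
\]
Jensen's inequality and backward induction give $\E^\mu[1\wedge T_h\mid X_h=x]\le\bar W^K_h(x)$. Since $W^K_1\le W^k_1\le V^k_1$, we obtain $\E^\mu[1\wedge T_1]\le\mathsf v_k$ for every $k$. Average over $k$ and use \eqref{eq:sumv}. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}

Let $K=K_0$, and work on the event of Lemma~\ref{lem:explore}. We may assume $f_h\le1$. Put $F=\max_h\rho_h(f_h)$. For $h<H$, let $w=w_{h,f_{h+1}}$ and $T=\sum_{j\le K}\ip{\Phi^j_h,w}$. The terms of $T$ lie in $[0,1]$, and their conditional means sum to $K\rho_{h+1}(f_{h+1})$.

To bound $T$ uniformly in $f$, take a $1/K$-net of the ball of radius $\lambda^{-1/2}$ in $\R^D$. For each $h$ and each $w'$ in the net, apply Lemma~\ref{lem:mult} to the variables $\ip{\Phi^j_h,w'}$ clipped to $[0,1]$. With probability at least $1-\delta$, for all $h$ and $f$,
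\[
T\le2KF+O(D\iota)\le2KF+\beta^2 .
\]

Let $\Lambda=\Lambda^K_h$. By \eqref{eq:lewis}, $\ip{\Phi^j_h,w}/s^j_h\le\norm w_\Lambda/\beta$. Since $\ip{\Phi^j_h,w}\ge0$,
\[
\norm w_\Lambda^2=\lambda\norm w^2+\sum_{j<K}\frac{\ip{\Phi^j_h,w}^2}{s^j_h}\le1+\frac T\beta\norm w_\Lambda .
\]
Thus $\norm w_\Lambda\le1+T/\beta$. Cauchy--Schwarz now gives the pointwise bound
\[
P_hf_{h+1}\le\kappa\,b^K_h,\qquad\kappa=2+2KF/\beta^2 .
\]

Fix $\mu$, and let $S_h=\sum_{h'\le h}b^K_{h'}(X_{h'},U_{h'})$. On every trajectory,
\[
1\wedge\sum_hf_h(X_h)\le f_1(X_1)+\one\{S_{H-1}>1\}+\sum_{h<H}\one\{S_h\le1\}f_{h+1}(X_{h+1}).
\]
Take expectations, and use $\sum_{h<H}\one\{S_h\le1\}b^K_h\le1\wedge S_{H-1}$. By Lemma~\ref{lem:explore} with zero rewards,
\[
\E^\mu\Big[1\wedge\sum_hf_h\Big]\le F+(1+\kappa)\,\E^\mu[1\wedge S_{H-1}]
\lesssim F+(1+\kappa)\frac{H^2\beta^2D\iota}{K}\lesssim\alpha+H^2D\iota F .
\]
For the last claim, note that $\rho_h\le(H/G)\bar\rho_g$ for $h\in g$, and that $H^3D\iota/G\le\alpha J/D$. \qed

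\subsection{Proof of Lemma~\ref{lem:local}}

Apply Lemma~\ref{lem:mle} with $T=K_1$ and failure probability $\delta/(NG)$. For large $c_2$, this gives the Hellinger bound for all $(n,g)$ with probability at least $1-\delta$. Condition on such pilots and fix a copy $i=(n,g,l)$. We show that each of (a) and (b) fails with probability at most $1/10$.

\paragraph{Property (a).}
Add an independent feature $v_{J+1}$. Let $\Pi$ be the orthogonal projector onto the column space of the matrix with rows $v_1^\top,\dots,v_{J+1}^\top$. Then $v_j=\sum_k\Pi_{jk}v_k$ and $\sum_{k\ne j}\Pi_{jk}^2=\Pi_{jj}(1-\Pi_{jj})$. If $\Pi_{jj}\le\frac12$, then
\[
v_j=\sum_{k\ne j}\frac{\Pi_{jk}}{1-\Pi_{jj}}\,v_k,
\]
and the coefficients have squared norm $\Pi_{jj}/(1-\Pi_{jj})\le1$.

Since $\operatorname{tr}\Pi\le d$, at most $2d$ indices have $\Pi_{jj}>\frac12$. By exchangeability, $\Pr(v_{J+1}\notin\cE_i)\le2d/J$. Markov's inequality gives (a) with probability at least $9/10$.

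\paragraph{Property (b).}
At every state,
\[
\E_{m_x}t^2\le\sum_{a,a'}\big(\sqrt{p_aq_{a'}}-\sqrt{p_{a'}q_a}\big)^2=2-2\Big(\sum_a\sqrt{p_aq_a}\Big)^2\le2\,\Hel(p,q).
\]
Let $t_1,\dots,t_J$ be the values of $t$ at the sampled triples. Then $\E\sum_jt_j^2\le\tau^2/40$, so $\sum_jt_j^2\le\tau^2/4$ with probability at least $9/10$. We show that this inequality implies (b).

Write $q^n_g=\pi_{\tilde\theta}$. By Assumption~\ref{ass:real}, there are $\theta_r$ with $\pi_{\theta_r}\to\pi^n_{E,g}$ pointwise. Put $\Delta_r=(\theta_r-\tilde\theta)/2$. For $p=\pi_{\theta_r}$, the ratio $p_aq_{a'}/(p_{a'}q_a)$ equals $\exp(2\ip{\Delta_r,v})$. Therefore
\begin{equation}\label{eq:limit}
t(x,a,a')=\lim_{r\to\infty}\tanh\ip{\Delta_r,v}\qquad\text{whenever }m_x(a,a')>0 .
\end{equation}
Let $w_r=\Gamma_i^{1/2}\Delta_r$. Since $|t_j|\le\frac12$,
\[
\norm{w_r}^2=\sum_j\ip{\Delta_r,v_j}^2\longrightarrow\sum_j(\operatorname{artanh}t_j)^2\le4\sum_jt_j^2\le\tau^2 .
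\]
A subsequence of $w_r$ thus converges to some $w_i^\star$ with $\norm{w_i^\star}\le\tau$. For $v\in\cE_i$ we have $\ip{\Delta_r,v}=\ip{w_r,\bar v_i}$. Together with \eqref{eq:limit}, this gives (b).

\paragraph{Most copies are good.}
For fixed $(n,g)$, the $L$ copies are independent, and each is good with probability at least $4/5$. By Hoeffding's inequality, fewer than $3L/4$ are good with probability at most $e^{-L/200}\le\delta/(NG)$. A union bound finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}

Let $K=K_2$ and $\Sigma_i=\Sigma_i^{K+1}\succeq\Sigma_i^K$.

\paragraph{Step 1: the design.}
For at most $H$ nonnegative numbers $y_h$, we have
\[
\sum_h\big(1\wedge(y_h/\alpha)\big)\le(H+1/\alpha)\Big(1\wedge\sum_hy_h\Big).
\]
Apply this in each episode and for each of the $NGL$ copies, with $y_h=\norm{\bar v_i(Z^k_h)}^2_{(\Sigma^k_i)^{-1}}$ for $h\in g$. Lemma~\ref{lem:pot} then gives
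\[
\sum_{k,h}R^k_h(Z^k_h)\le(H+1/\alpha)\,NGL\cdot2d\log(1+KH)\lesssim(H+1/\alpha)\,GD\iota^2 .
\]
By Lemma~\ref{lem:explore} and the choice of $K_2$, with probability at least $1-2\delta$,
\begin{equation}\label{eq:design}
\Dev(\bar R^K)\lesssim\alpha .
\end{equation}

\paragraph{Step 2: the exceptional sets.}
Neither the controls nor the transitions of this run depend on the labels. We may therefore generate all states, marks and controls first, and the labels afterwards. Given the former, the labels are independent, and their means are the corresponding values of $t$.

Fix a good copy $i=(n,g,l)$. Comparisons with $\bar v_i=0$ do not contribute to \eqref{eq:est}, and all others follow the model in property (b). Apply Lemma~\ref{lem:glm} with failure probability $\delta'=\delta/(JNGL)$. There is an absolute constant $C$ such that, for each fixed triple $(x,a,a')$, the inequality
\begin{equation}\label{eq:point}
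\ip{\hat w_i-w_i^\star,\bar v_i}^2\le C\iota\,\norm{\bar v_i}^2_{\Sigma_i^{-1}}
\end{equation}
fails with probability at most $\delta'$. The expected $\mathsf M^n_g$-mass of the triples violating \eqref{eq:point} is then at most $\delta'$. By Markov's inequality and a union bound, with probability at least $1-\delta$ this mass is at most $1/J$ for every good copy.

Let $\mathcal B_i$ be the set of triples that violate \eqref{eq:point} or have $v\notin\cE_i$. By (a),
\begin{equation}\label{eq:bad}
\mathsf M^n_g(\mathcal B_i)\le21d/J .
\end{equation}
Consider a triple outside $\mathcal B_i$ with $m_x(a,a')>0$. By (b), $|t|\le\tau\le\frac12$, so clipping does not increase the error. Since $\tanh$ is $1$-Lipschitz, $(\hat t_i-t)^2\le C\iota\norm{\bar v_i}^2_{\Sigma_i^{-1}}$.

\paragraph{Step 3: the median.}
At any triple, at least $L/2$ copies have an error at least as large as that of the median. At least $L/4$ of these copies are good. Hence, wherever $m_x(a,a')>0$,
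\[
\Psi(\hat t-t)\le\frac4L\sum_{l:\ i=(n,g,l)\text{ good}}\Big(\one_{\mathcal B_i}+\frac{C\iota}\alpha\norm{\bar v_i}^2_{\Sigma_i^{-1}}\Big).
\]

Fix $h\in g$ and a state $x$, and draw a fresh mark to form an observation $z$. Let $\Psi_n\in[0,1]$ be the left side above at the pair of player $n$. Since $L\ge\iota$,
\begin{equation}\label{eq:med}
1\wedge\sum_n\Psi_n\lesssim R^K_h(z)+e_g(z),\qquad\text{where}\quad e_g(z)=\frac1L\sum_{n,l:\ i=(n,g,l)\text{ good}}\one_{\mathcal B_i} .
\end{equation}
Given $x$, the variables $\Psi_n$ are independent. Therefore
\[
\E\Big[1\wedge\sum_n\Psi_n\Big]\ge1-\prod_n(1-\E\Psi_n)\ge1-\exp\big(-f^{\mathrm{cmp}}_h(x)\big)\ge\tfrac12\big(1\wedge f^{\mathrm{cmp}}_h(x)\big).
\]
Averaging \eqref{eq:med} over the mark gives $1\wedge f^{\mathrm{cmp}}_h\lesssim\bar R^K_h+\bar e_g$.

By \eqref{eq:bad}, $\bar\rho_g(\bar e_g)\le21D/J$. Lemma~\ref{lem:cover} holds for all functions simultaneously, so it applies to the data-dependent function $\bar e$ and gives $\Dev(\bar e)\lesssim\alpha$. Together with \eqref{eq:design}, this proves the lemma. \qed

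\subsection{Proof of Theorem~\ref{thm:main}}

The conclusions of Lemmas~\ref{lem:cover}, \ref{lem:local} and~\ref{lem:compare} hold together with probability at least $1-8\delta$. This event does not involve the rewards of the game.

By Lemma~\ref{lem:local}, the mean of $f^{\mathrm{bc}}$ under each $\bar\rho_g$ is at most $N/J$. Lemma~\ref{lem:cover} gives $\Dev(f^{\mathrm{bc}})\lesssim\alpha$, and Lemma~\ref{lem:compare} gives $\Dev(f^{\mathrm{cmp}})\lesssim\alpha$. By Lemma~\ref{lem:gap}, $\NG(\piout)\le\NG(\pi_E)+C'H\alpha$ for an absolute constant $C'$ that does not depend on $c_3$. Take $c_3=\max\{C',64\}$.

The number of episodes is
\[
K_0+K_1+LJ+K_2\lesssim\frac{GD\iota^2}{\alpha^2}+\frac{H^2D^3\iota^3}{\alpha}+\frac{H^3D^2d^{3/2}\iota(\iota+\log A)}{G\alpha}.
\]
The stated bound follows from $D=Nd$, $\alpha=\eps/(c_3H)$, $G\le H$ and $\iota\lesssim\iota_0+\log H$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

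\paragraph{The games.}
Let $d'=\lfloor(d-3)/2\rfloor\ge d/6$. There are two absorbing states $z_+$ and $z_-$. The other states are $x_{n,i}$, for $2\le n\le N$ and $i\in[d']$, and $\nu_1$ is uniform on them. Player~1 chooses a sign $s$, and every other player chooses an action in $\{0,1\}$.

A game is indexed by signs $\omega=(\omega_{g,n,i})$ and by one more sign $\sigma$. Put
\[
p_0=\frac1{8H},\qquad\kappa=2p_0,\qquad\Delta=\frac{960\,\eps}H\le\frac12,\qquad p_{h,n,i}=p_0(1+\Delta\omega_{g,n,i})\quad(h\in g).
\]
Consider the state $x_{n,i}$ at stage $h$, and write $p=p_{h,n,i}$. If player $n$ plays $1$, the next state is $z_s$. If player $n$ plays $0$, the next state is $z_s$, $z_{-s}$ or a fresh draw from $\nu_1$, with respective probabilities
\begin{equation}\label{eq:trans}
\frac{\kappa-p}{1-p},\qquad\frac\kappa{1-p},\qquad\frac{1-2\kappa}{1-p}.
\end{equation}
Player~1 receives $\pm\sigma$ at $z_\pm$ and $0$ elsewhere. Every other player receives the negative of this reward.

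Expert $n$ plays $1$ at $x_{n,i}$ with probability $p_{h,n,i}$. All other expert decisions are uniform.

\paragraph{The assumptions hold.}
When player $n$ follows the expert at $x_{n,i}$, the three outcomes have probabilities $\kappa$, $\kappa$ and $1-2\kappa$, whatever the other players do.

Give each player $n$ one-hot features. Use one coordinate for each absorbing state, one for each pair $(x_{n,i},a)$ if $n\ge2$, and one shared by all remaining state-action pairs. This takes at most $2d'+3\le d$ coordinates. Pairs that share a coordinate have the same induced transition and the same reward. So Assumption~\ref{ass:lin} holds with $B=\sqrt d$, and the rewards are linear. The expert is softmax-linear in these features.

If player~1 deviates, then $z_+$ and $z_-$ are entered with equal probability, by the computation above. If another player deviates, the same is true because $s$ is uniform. Every unilateral deviation thus has value $0$, and the expert is a Nash equilibrium for both values of $\sigma$.

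\paragraph{Reduction to the deviations of player 1.}
Fix $\omega$. The law of the output $\hat\pi$ does not depend on $\sigma$. With probability at least $0.8$, it is therefore an $\eps$-approximate equilibrium for both values of $\sigma$. We work on this event.

Let $W=\max_{\pi^1}V_1^{\pi^1,\hat\pi^{-1}}$. Reversing all signs chosen by player~1 exchanges $z_+$ and $z_-$, so $W$ does not depend on $\sigma$. On the other hand, $V_1^{\hat\pi}$ changes sign with $\sigma$. Hence $W\le\eps$.

\paragraph{A small gap reveals most signs.}
Let $\hat p=\hat p_{h,n,i}$ be the probability with which $\hat\pi^n_h$ plays $1$ at $x_{n,i}$. At this state, the probability of entering $z_s$ exceeds that of entering $z_{-s}$ by $(\hat p-p)/(1-p)$. The probability of not being absorbed is
\[
(1-2\kappa)\frac{1-\hat p}{1-p}\ge1-2\kappa-\frac{|\hat p-p|}{1-p}.
\]
Let $e_h$ be the average of $|\hat p-p|/(1-p)$ over $(n,i)$ at stage $h$. Let $S_h$ be the probability that $X_h$ is not absorbing; it does not depend on the policy of player~1. Given that event, $X_h$ is uniform.

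Take $\sigma=1$, and let player~1 choose the sign of $\hat p-p$. This gives
\[
\eps\ge W\ge\sum_h(H-h)S_he_h,\qquad S_{h+1}\ge S_h-2\kappa-S_he_h .
\]
Let $H'=\lfloor H/2\rfloor\ge H/3$. The first inequality gives $\sum_{h\le H'}S_he_h\le2\eps/H\le\frac14$. The second then gives $S_h\ge1-2\kappa H'-\frac14\ge\frac12$ for $h\le H'$. Hence $\sum_{h\le H'}e_h\le4\eps/H$.

For each $(h,n,i)$ with $h\le H'$, guess the corresponding coordinate of $\omega$ by the sign of $\hat p_{h,n,i}-p_0$. A wrong guess implies $|\hat p-p|\ge p_0\Delta$. The fraction of wrong guesses is therefore at most
\[
\frac{4\eps}{HH'p_0\Delta}\le\frac{96\,\eps}{H\Delta}=0.1 .
\]
Including the complementary event, the expected fraction of wrong guesses is at most $0.3$ for every $\omega$.

\paragraph{Information.}
We finish with Assouad's argument \citep[see][]{tsybakov2009}. Let $\mathcal I$ be the set of coordinates of $\omega$ that are guessed. Each is guessed equally often, and $|\mathcal I|\ge NdG/36$. Let $\mathbb P_\omega$ be the law of the learner's transcript, and let $\omega^j$ be $\omega$ with coordinate $j$ reversed.

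For uniform $\omega$, any guess of coordinate $j$ is wrong with probability at least $\frac12(1-\E_\omega\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j}))$. The average of these distances over $j\in\mathcal I$ and $\omega$ is thus at least $0.4$. By the inequalities of Pinsker and Jensen,
\[
\E_\omega\sum_{j\in\mathcal I}\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^j})\ge0.32\,|\mathcal I| .
\]

The law of one sample depends on at most one coordinate of $\omega$. It does so through the probabilities $(p,1-p)$ for a query, or through \eqref{eq:trans} for a transition. All these probabilities are at least $p_0/2$, and they change by $O(p_0\Delta)$ when the coordinate is reversed. Since $\mathrm{KL}\le\chi^2$, the divergence of one sample is $O(p_0\Delta^2)$.

By the chain rule, the sum above is $O(Tp_0\Delta^2)$. Therefore
\[
T\gtrsim\frac{|\mathcal I|}{p_0\Delta^2}\gtrsim\frac{NdGH^3}{\eps^2},
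\]
which proves the theorem. \qed

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}\label{lem:mult}
Let $F_1,\dots,F_K\in[0,M]$ be adapted to a filtration, and let $\E_k$ be the conditional expectation given the past of $F_k$. Each of the following holds with probability at least $1-\delta$:
\[
\sum_kF_k\le2\sum_k\E_kF_k+M\log\tfrac1\delta,\qquad
\sum_k\E_kF_k\le2\sum_kF_k+2M\log\tfrac1\delta .
\]
\end{lemma}
\begin{proof}
By scaling, let $M=1$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_k(F_k-2\E_kF_k)$ and $\exp\sum_k(\frac12\E_kF_k-F_k)$ have expectation at most $1$. Apply Markov's inequality.
\end{proof}

The next lemma is the elliptical potential lemma \citep{abbasi2011}, with updates of any rank.

\begin{lemma}\label{lem:pot}
Let $\Lambda_1\succ0$ and $\Lambda_{k+1}=\Lambda_k+C_k$ with $C_k\succeq0$. Then
\[
\sum_{k\le K}\big(1\wedge\operatorname{tr}(\Lambda_k^{-1}C_k)\big)\le2\log\frac{\det\Lambda_{K+1}}{\det\Lambda_1}.
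\]
\end{lemma}
\begin{proof}
We have $\det\Lambda_{k+1}/\det\Lambda_k\ge1+\operatorname{tr}(\Lambda_k^{-1}C_k)$, and $1\wedge x\le2\log(1+x)$ for $x\ge0$.
\end{proof}

\begin{lemma}[Cloning without a norm bound]\label{lem:mle}
Let $p$ be a pointwise limit of softmax-linear policies with features $\phi\in\R^d$ and at most $A$ actions. Let $(x_j,a_j)_{j\le T}$ be i.i.d.\ with $x_j\sim\rho$ and $a_j\sim p(\cdot\mid x_j)$. Let $q$ be a softmax-linear policy whose log-likelihood is within $1$ of the supremum. With probability at least $1-\delta'$,
\[
\rho(\Hel(p,q))\lesssim\frac{d\log(TA)+\log(1/\delta')}T .
\]
\end{lemma}
\begin{proof}
Draw independent states $x'_1,\dots,x'_T$ from $\rho$, and condition on the unordered pairs $\{x_j,x_j'\}$.

\emph{A finite cover.} Let $\zeta=1/(TA)$. For each of the $2T$ states $x$, each pair of actions $a,a'$ and each integer $1\le k\le A/\zeta^2$, consider the halfspace
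\[
\big\{\theta:\exp\ip{\theta,\phi(x,a')-\phi(x,a)}\ge k\zeta/A\big\}.
\]
There are at most $2T^3A^5$ such halfspaces in $\R^d$. They define at most $M=(2T^3A^5+1)^d$ membership patterns.

Let $\theta$ and $\theta'$ have the same pattern. Fix one of the $2T$ states $x$ and an action $a$, and recall that $1/\pi_\theta(a\mid x)=\sum_{a'}\exp\ip{\theta,\phi(x,a')-\phi(x,a)}\ge1$. If some term of this sum is at least $1/\zeta$, then the same holds for $\theta'$, and both probabilities are at most $\zeta$. Otherwise the two sums differ by at most $\zeta$. In both cases $|\pi_\theta(a\mid x)-\pi_{\theta'}(a\mid x)|\le\zeta$.

Choose one $\theta'$ for each pattern, and let $\bar q$ be the policy proportional to $\pi_{\theta'}+\zeta$. Every softmax-linear policy $q$ then has a representative $\bar q$ with $q\le(1+1/T)\bar q$ at all $2T$ states. In particular, $\Hel(q,\bar q)\le\norm{q-\bar q}_1\le2/T$ at these states.

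\emph{The likelihood bound.} Fix a representative $\bar q$, and write $\mathsf h=\Hel(p,\bar q)$. Under the conditioning, the $x_j$ are independent and uniform in their pairs. Hence
\[
\E\prod_j\sqrt{\frac{\bar q(a_j\mid x_j)}{p(a_j\mid x_j)}}=\prod_j\Big(1-\frac{\mathsf h(x_j)+\mathsf h(x_j')}4\Big)\le\exp\Big(-\frac14\sum_j\big(\mathsf h(x_j)+\mathsf h(x'_j)\big)\Big).
\]
By Markov's inequality and a union bound, with probability at least $1-\delta'/2$ all representatives satisfy
\[
\sum_j\mathsf h(x_j')\le4\log\frac{2M}{\delta'}+2\sum_j\log\frac{p(a_j\mid x_j)}{\bar q(a_j\mid x_j)} .
\]
The log-likelihood of $p$ is at most the supremum over softmax-linear policies, because $p$ is a limit of them. For the representative of the estimator $q$, the last sum is therefore at most $1+T\log(1+1/T)\le2$. Using $\Hel(p,q)\le2\mathsf h+4/T$, we get
\begin{equation}\label{eq:ghost}
\sum_j\Hel(p,q)(x_j')\le t_0:=8\log(2M/\delta')+12 .
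\end{equation}

\emph{Passing to the mean.} Now condition on the training sample instead. The left side of \eqref{eq:ghost} has mean $m=T\rho(\Hel(p,q))$ and variance at most $2m$. If $m>2t_0\ge24$, Chebyshev's inequality shows that \eqref{eq:ghost} fails with conditional probability at least $1-8/m\ge\frac12$. Thus $\Pr(m>2t_0)\le\delta'$.
\end{proof}

\begin{lemma}[A pointwise confidence bound]\label{lem:glm}
Let $v_j\in\R^d$ be fixed vectors with $\norm{v_j}\le1$, and let $\norm{w^\star}\le\tau$. Let $Y_j\in\{-1,1\}$ be independent, with means $\tanh\ip{w^\star,v_j}$. Put $\Sigma=I+\sum_jv_jv_j^\top$, and let $\hat w$ solve $w+\sum_jv_j\psi(\ip{w,v_j})=\sum_jY_jv_j$. For each fixed $v$, with probability at least $1-\delta'$,
\[
|\ip{\hat w-w^\star,v}|\le\tfrac43(\kappa+1)\norm v_{\Sigma^{-1}},\qquad\text{where }\kappa=\sqrt{2\log(2(d+1)/\delta')} .
\]
\end{lemma}
\begin{proof}
Let $\xi=\sum_j(Y_j-\E Y_j)v_j$ and $\Delta=\hat w-w^\star$. Since $|\ip{w^\star,v_j}|\le\tau$, we have $\E Y_j=\psi(\ip{w^\star,v_j})$. The difference quotients of $\psi$ lie in $[1-\tau^2,1]$. The estimating equation can therefore be written as
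\[
\Sigma\Delta=\xi-w^\star+C\Delta\qquad\text{for a matrix }0\preceq C\preceq\tau^2\Sigma .
\]

For a fixed vector $u$, Hoeffding's inequality gives $|\ip{u,\xi}|\le\kappa\norm u_\Sigma$ with probability at least $1-\delta'/(d+1)$. Apply this to $u=\Sigma^{-1}v$ and to the $d$ columns of $\Sigma^{-1/2}$. With probability at least $1-\delta'$,
\[
|v^\top\Sigma^{-1}\xi|\le\kappa\norm v_{\Sigma^{-1}},\qquad\norm\xi_{\Sigma^{-1}}\le\kappa\sqrt d .
\]

We also have $\norm{w^\star}_{\Sigma^{-1}}\le1$ and $\norm{C\Delta}_{\Sigma^{-1}}\le\tau^2\norm\Delta_\Sigma$. Since $\tau^2\le\frac14$, it follows that $\norm\Delta_\Sigma\le\frac43(\kappa\sqrt d+1)$. Finally, using $\tau^2=1/(4\sqrt d)$,
\[
|\ip{\Delta,v}|\le\big(\kappa+1+\tau^2\norm\Delta_\Sigma\big)\norm v_{\Sigma^{-1}}\le\tfrac43(\kappa+1)\norm v_{\Sigma^{-1}} .\qedhere
\]
\end{proof}

\end{document}
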